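# SOLVENCY GAMES UP TO CONSTANT FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much capital does an investor need in order to hold her probability of ruin below $\delta$, if she chooses among her investments as well as possible? We answer this question up to absolute constant factors in the capital and in $\delta$. Payoffs may be arbitrary real random variables, there may be infinitely many investments, and the set available may grow with wealth. We count a fortune that stays bounded forever as a failure, and assume that the optimal failure probability tends to $0$ as the initial wealth grows. The answer is a recursion with one step for each halving of the risk. It uses only loss probabilities and truncated first and second moments, and it comes with an index strategy. For the finite integer games of Berger, Kapur, Schulman and Vazirani, with payoffs written in binary, it gives an approximation algorithm with the same two kinds of slack, whose running time is polynomial in the input length and $\log(1/\delta)$.

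## 1. Introduction

In a *solvency game*, introduced by Berger, Kapur, Schulman and Vazirani [2], a player repeatedly chooses a gamble, called an action, and adds its payoff to her wealth. She wants never to go broke. Write $p^*(w)$ for the least risk attainable from wealth $w$, and
$$K(\delta):=\inf\{w>0:\ p^*(w)\le\delta\}$$
for the capital needed to bring the risk down to $\delta$.

The games of [2] have finitely many actions, each with bounded integer payoffs and positive drift. Under repeated use of one action the risk is of order $\lambda^w$, where $\lambda$ is the action's Perron root. The main theorem of [2] says that if the actions are irreducible and one has a strictly smallest root, then a sufficiently rich player should use it. This describes the limit $\delta\to0$ in a fixed game. Our aim is to find $K(\delta)$ uniformly over games and over $\delta$.

An example shows the difference. Let $\epsilon=1/(2\cdot10^{12})$.

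- Action A wins $1$ with probability $1-\epsilon$, and otherwise loses $10^{12}$.
- Action B wins $10^6$ with probability $2/3$, and otherwise loses $10^6$.

Action B has the smaller root, and its risk is $2^{-\lceil w/10^6\rceil}$. For a risk of $2^{-16}$, a player who sticks to B needs more than \$15 million, and one who sticks to A needs more than \$500 billion. Yet one dollar suffices. Playing A for $2\cdot10^7$ rounds and B thereafter has risk at most $10^{-5}+2^{-21}<2^{-16}$.

### 1.1. Motivation

A household or a bank typically has a fixed tolerance for ruin and wants to know what reserve it requires. As the example shows, the answer can depend on how several investments hand the player on from one range of wealth to the next. No ranking of the individual investments captures this.

There is also a question of generality. The closing discussion of [2] proposes three extensions: real payoffs, a ban on gambles that the player cannot cover, and scalable stakes as in the models of Ferguson [8] and Truelove [16]. If losses are unbounded, Perron roots need not exist at all. We use one model that allows all of these features.

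### 1.2. Related work

Exactly optimal play is intricate. It can depend on the parity of an arbitrarily large fortune [2]. Guilmant, Luca, Mayr, Ouaknine and Worrell [10] show that it can be aperiodic even with payoffs in $\{-3,\dots,1\}$. For the larger class of one-counter Markov decision processes, exact threshold problems are Positivity-hard [12].

Qualitative questions about finite games can be answered in polynomial time [4]. The quantitative algorithms of [2] and [3] cut off the state space at a wealth that is in general exponential in the input length, and then solve a finite decision process.

For particular investment and insurance models there are exact or asymptotic solutions [5, 8, 15, 16]. For a single action with subexponential integrated loss tail, the asymptotics are given by Veraverbeke's theorem [17].

Closest in spirit are the distribution-free results for sums without control. Erickson [7] and Pruitt [14] describe random walks through tails and truncated moments. Hitczenko and Montgomery-Smith [11] estimate tails of independent sums up to constants in both the argument and the probability, and we adopt this notion of approximation. Measuring a gamble by the scale at which a fixed utility accepts it is the idea behind the riskiness indices of [1, 9].

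Our proofs use sub- and superharmonic functions, as in [2, 6], and comparisons of risk aversion in the manner of Pratt [13]. They require only standard facts about martingales.

### 1.3. Results

We address three questions, under the conventions and assumption (S) of Section 1.4.

1. *How much capital is needed?* We define numbers $W_1\le W_2\le\cdots$ by a forward recursion and prove (Theorem 3.2) that, for every game and every $n\ge7$,
$$\tfrac1{28}\,W_{n-6}\ \le\ K(2^{-n})\ \le\ 336\,W_{n+7}.$$
There is no moment or regularity hypothesis, and the constants do not depend on the number of actions. Each step of the recursion involves one variable per binary order of magnitude. Section 3.4 gives simpler forms for bounded gains, for polynomial tails, and for a coarser estimate of the exponent.

2. *How should one play?* The upper bound is achieved, up to any prescribed target wealth, by a stationary strategy that selects actions by an explicit index (Section 3.3).

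3. *Can this be done efficiently?* For finite integer games given in binary, we compute in polynomial time a capital of at most $9408\,K(\delta/2^{14})+2$, together with a strategy whose risk from that capital is at most $\delta$ (Theorem 4.1).

We have not tried to optimize the constants.

### 1.4. Notation and terminology

An *action* $A$ is a probability distribution on $\mathbb R$. Its payoff is denoted by $Y$. A *game* consists of sets of actions $\mathcal A(x)$, $x>0$, called *menus*, with $\mathcal A(x)\subseteq\mathcal A(x')$ for $x\le x'$. The game is *unrestricted* if all the menus are equal.

At wealth $X_t=x>0$ the player either quits or picks an action in $\mathcal A(x)$, whose payoff is then sampled afresh. A *strategy* makes these choices measurably, using the history and independent randomness. Wealth is frozen once the player quits or reaches a value $\le0$.

The player *fails* if $\sup_tX_t<\infty$. We let $p^*(w)$ be the infimum of the failure probability from $w$, so that $p^*(w)=1$ for $w\le0$. In an unrestricted game with finitely many actions, each of which can lose money, a player who keeps playing almost surely either goes broke or has unbounded wealth. There $p^*$ is the least ruin probability, as in [2]. In general, the convention rules out surviving by making ever smaller bets.

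A richer player can imitate a poorer one, so $p^*$ is nonincreasing. Throughout we assume
$$p^*(w)\to0\qquad\text{as }w\to\infty. \tag{S}$$
By the law of large numbers, this holds if some action has positive mean.

A *scale* is a number $2^j$ with $j\in\mathbb Z$. The letters $y$ and $z$ always denote scales. Let
$$u(t):=\tfrac12\bigl(1-(1-t)_+^2\bigr),$$
which equals $t-t^2/2$ for $t\le1$ and $1/2$ for $t\ge1$. For an action $A$, a real $s>0$ and scales $y\le z$, put
$$N_A(s):=\Pr[Y\le-s],\qquad G_A(y,z):=\mathbf E\,[u(Y/z);\ Y>-y],\qquad g_A(y):=\max\{0,G_A(y,y)\}.$$
Thus $g_A(y)$ is a truncated mean–variance score. It measures the progress that $A$ makes per round at scale $y$, when losses of $y$ or more are set aside.

### 1.5. Structure of the paper

Section 2 contains two estimates for one round of play. Section 3 defines the recursion and proves the main theorem. Section 4 gives the algorithm, and Section 5 discusses limitations. The simpler forms of the recursion are proved in Appendix A.

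## 2. Single actions

The function $u$ is concave with $u(0)=0$. Hence
$$u(ct)\le c\,u(t)\qquad(c\ge1,\ t\in\mathbb R). \tag{2.1}$$

**Fact 2.1.** *Let $y\le z$. Then $G_A(y,z)\le g_A(z)+\frac32N_A(y)$. If $g_A(y)>0$, then also $G_A(y,z)\ge g_A(z)$.*

*Proof.* Since $-\frac32\le u\le0$ on $[-1,0]$, we have
$$0\le G_A(y,z)-G_A(z,z)\le\tfrac32N_A(y).$$
If $g_A(y)>0$, then (2.1) gives in addition $G_A(y,z)\ge(y/z)G_A(y,y)>0$. □

Our lower and upper bounds are built, respectively, from the functions
$$\varphi_z(x):=(1-2x/z)_+^2\quad(x\in\mathbb R),\qquad\qquad \psi_z(x):=\frac{z}{3z+x}\quad(x\ge0).$$

**Lemma 2.2.** *If $y\le z$ and $0<x<z/2$, then*
$$\mathbf E\,[\varphi_z(x)-\varphi_z(x+Y);\ Y>-y]\le4g_A(z)+6N_A(y).$$

*Proof.* Let $\lambda=1-2x/z\in(0,1)$. By (2.1), for every real $t$,
$$\varphi_z(x)-\varphi_z(x+t)=2\lambda^2\,u\!\left(\frac{2t}{\lambda z}\right)\le4\lambda\,u(t/z).$$
Take expectations and apply Fact 2.1. □

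**Lemma 2.3.** *If $g_A(y)>0$ and $3y\le x<6y$, then*
$$\mathbf E\,[\psi_z(x)-\psi_z(x+Y);\ Y>-y]\ \ge\ \begin{cases}g_A(z)/81&\text{if }z\ge y,\\ 0&\text{if }z<y.\end{cases}$$

*Proof.* Let $D=3z+x$ and $r=\max\{y,z\}$, so that $D\ge3r$. For $t>-y$,
$$\psi_z(x)-\psi_z(x+t)=\frac z{D^2}\left(t-\frac{t^2}{D+t}\right)\ge\frac{zr}{D^2}\,u(t/r).$$
For $t\le r$ the inequality holds because $D+t\ge2r$. For $t>r$ it holds because the left side increases with $t$ while the right side is constant.

The expectation is therefore at least $(zr/D^2)\,G_A(y,r)$. If $z<y$, this is positive. If $z\ge y$, then $r=z$ and $D\le9z$, and Fact 2.1 finishes the proof. □

## 3. Optimal strategies

Suppose we have found wealths $w_0,\dots,w_{n-1}$ at which the risk is roughly $1,\frac12,\dots,2^{-(n-1)}$, and are considering a candidate $w_n$. A loss that takes the player from $w_n$ past $k$ of the earlier levels multiplies her risk by roughly $2^k$. The following test compares losses, weighted in this way, with progress.

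**Definition 3.1.** Let $n\ge1$ and $0=w_0\le\dots\le w_{n-1}<w_n$, and put $a=w_n-w_{n-1}$. Define
$$H(s):=2^{\#\{i<n\,:\ w_n-w_i\le s\}},\qquad L_A(y):=\mathbf E\,[H(-Y);\ Y\le-y].$$
A *price vector* is a finitely supported function $\nu\ge0$ on the scales $y\ge a$ such that
$$\sum_{z\ge y}g_A(z)\,\nu(z)\le L_A(y)\qquad\text{for all }y\ge a\text{ and }A\in\mathcal A(w_n+y). \tag{3.1}$$
Let $R(w_0,\dots,w_n)\in[0,\infty]$ be the supremum of $|\nu|:=\sum_y\nu(y)$ over price vectors. Finally, set $W_0:=0$ and
$$W_n:=\inf\{w>W_{n-1}:\ R(W_0,\dots,W_{n-1},w)\le1\}. \tag{3.2}$$

One may think of $\nu(z)$ as the risk, in units of $2^{-n}$, that must be paid to climb through scale $z$. Condition (3.1) says that no action buys progress more cheaply.

**Theorem 3.2.** *In every game satisfying* (S)*, the numbers $W_n$ are finite, and for all $n\ge1$,*
$$W_n\le28\,K(2^{-n-6})\qquad\text{and}\qquad K(2^{-n})\le336\,W_{n+7}.$$
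*Consequently, with $P(w):=2^{-\#\{n\ge1\,:\ W_n<w\}}$, we have for all $w>0$*
$$2^{-7}\,P(29w)\ \le\ p^*(w)\ \le\ 2^{7}\,P(w/336).$$

The estimates of Section 2 lose a constant factor at each step of the recursion, and there are $n$ steps. The main point is that these losses need not accumulate. We establish this first.

### 3.1. Staircases

We shall use two simple observations about Definition 3.1. First, $H(s)\ge2$ for $s\ge a$, so
$$L_A(y)\ge2N_A(y)\qquad(y\ge a). \tag{3.3}$$
Second, if $\nu$ vanishes below $y$, then the constraints (3.1) at $y$ imply those at all smaller scales. Indeed, as the scale decreases, $L_A$ grows and the menu shrinks.

**Lemma 3.3.** *Let $d\ge0$, and let $(v_0,\dots,v_m)$ and $(w_0,\dots,w_{m+d})$ be tuples as in Definition 3.1. If $v_m-v_i\ge w_{m+d}-w_i$ for all $0\le i<m$, then*
$$R(v_0,\dots,v_m)\le2^{-d}R(w_0,\dots,w_{m+d}).$$

*Proof.* We use superscripts to distinguish the two tests. The case $i=m-1$ shows that every scale of the $v$-test is a scale of the $w$-test. The case $i=0$ gives $v_m\ge w_{m+d}$, so the $v$-test has the larger menus.

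Let $s\ge v_m-v_{m-1}$. Every index counted in $H^v(s)$ is counted in $H^w(s)$. The $d$ indices $m,\dots,m+d-1$ are counted there too, because $s\ge w_{m+d}-w_{m-1}$. Thus $L^w_A(y)\ge2^dL_A^v(y)$ at every scale of the $v$-test. By the second observation above, if $\nu$ is a price vector for $v$, then $2^d\nu$ is one for $w$. □

The case $d=0$ says that $R$ is nonincreasing in the differences $w_n-w_i$. We refer to this as *monotonicity*.

A *$c$-staircase of height $n$* is a sequence $0=w_0<w_1<\dots<w_n$ such that $R(w_0,\dots,w_m)\le c$ for $1\le m\le n$. Its *length* is $w_n$.

**Lemma 3.4.** *$W_n$ is the infimum of the lengths of the $1$-staircases of height $n$.*

*Proof.* Given such a staircase, monotonicity and induction show that $W_m\le w_m$ for each $m$.

Conversely, suppose $W_n$ is finite and let $\epsilon>0$. Monotonicity gives $R(W_0,\dots,W_{m-1},W_m+\epsilon)\le1$ for $1\le m\le n$. The sequence $w_m=W_m+m\epsilon$ satisfies $w_m-w_i\ge W_m+\epsilon-W_i$ for $i<m$, so it is a $1$-staircase. □

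**Lemma 3.5 (Spreading).** *If there is a $1$-staircase of height $n+d$ and length $\ell$, then there is a $2^{-d}$-staircase of height $n$ and length at most $(d+1)\ell$.*

*Proof.* Let $(w_i)$ be the given staircase. Set $v_0=0$ and $v_m-v_{m-1}=w_{m+d}-w_{m-1}$. Each new step is a sum of $d+1$ consecutive old steps, and each old step is used at most $d+1$ times. Hence $v_n\le(d+1)\ell$. Also $v_m-v_i\ge w_{m+d}-w_i$ for $i<m$, so Lemma 3.3 applies. □

Thus a factor $2^d$ can be gained at every step simultaneously, while giving up only $d$ steps in total.

### 3.2. No strategy does much better

**Proposition 3.6.** *For every $n\ge1$ and $\epsilon>0$ there is a $1$-staircase of height $n$ and length at most $28K(2^{-n-6})+8n\epsilon$.*

*Proof.* Let $Z_i=K(2^{-i})$. These numbers are finite by (S), and $Z_0=0$. We have $p^*(x)\ge2^{-i}$ if $x<Z_i$ or $x\le0$, and $p^*(x)\le2^{-i}$ if $x>Z_i$. Define $w_0=0$ and
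$$w_m-w_{m-1}=4\,(Z_{m+6}-Z_{m-1}+2\epsilon).$$
Then $w_n\le28Z_{n+6}+8n\epsilon$, and $w_m-w_i\ge4(Z_m-Z_i)$ for $i\le m$.

Suppose that $R(w_0,\dots,w_m)>1$ for some $m$, and let $a,H,L_A$ belong to this test. By scaling down, there is a price vector $\nu$ with $|\nu|=1$. Put
$$b=\max\{0,Z_m-\epsilon\},\qquad \beta=2^{-m}/9.$$
If $s\ge0$ and $H(s)=2^{m-i}$, where $0\le i\le m$, then $s\ge w_m-w_i\ge4(Z_m-Z_i)$. So either $b-s/2\le0$ or $b-s/2<Z_i$. In both cases,
$$p^*(b-s/2)\ge2^{-i}=9\beta H(s). \tag{3.4}$$

Define a function $F$ of wealth by
$$F(b+x)=\begin{cases}\beta\sum_z\nu(z)\varphi_z(x)&\text{if }x>0,\\ p^*(b+x)&\text{if }x\le0.\end{cases}$$
We claim that
$$F(b+x)\le\mathbf E\,F(b+x+Y)\qquad\text{for all }x>0\text{ and }A\in\mathcal A(b+x). \tag{3.5}$$

Fix $x$ and $A$, and let $y$ be the least scale with $y\ge a$ and $y>2x$. Since $b+x\le w_m+y$, constraint (3.1) applies to $A$ and $y$. Put $f=\beta\sum_{z\ge y}\nu(z)\varphi_z$. The omitted terms vanish at $x$, so $F(b+x)=f(x)\le\beta$.

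For $t>-y$ we have $F(b+x+t)\ge f(x+t)$. This is clear if $x+t>0$. Otherwise the left side is at least $9\beta$ by (3.4), while $\varphi_z(x+t)\le9$ for all $z\ge y$. Lemma 2.2 and (3.1) now give
$$\mathbf E\,[F(b+x)-F(b+x+Y);\ Y>-y]\le\beta\bigl(4L_A(y)+6N_A(y)\bigr).$$
If $Y\le-y$, then $x+Y<Y/2$. So (3.4) gives
$$\mathbf E\,[F(b+x)-F(b+x+Y);\ Y\le-y]\le\beta\bigl(N_A(y)-9L_A(y)\bigr).$$
The two bounds add up to $\beta(7N_A(y)-5L_A(y))$, which is at most $0$ by (3.3). This proves (3.5).

Now follow any strategy from $X_0=b+a/4$, and let $\tau$ be the first time that $X_t\le b$. By (3.5), $F(X_{t\wedge\tau})$ is a bounded submartingale, so it converges almost surely.

- If $\tau<\infty$, the limit is $p^*(X_\tau)$, which is at most the conditional probability of failure given the history up to $\tau$.
- If $\tau=\infty$ and the player fails, the limit is at most $1$.
- If $\tau=\infty$ and she does not fail, the limit is $0$, because $F$ vanishes at all large wealths.

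The failure probability is therefore at least $F(X_0)$. Since $\varphi_z(a/4)\ge1/4$ for $z\ge a$, we get
$$p^*(b+a/4)\ge\beta/4=2^{-m}/36.$$
But $b+a/4>Z_{m+6}$, so $p^*(b+a/4)\le2^{-m}/64$. This is a contradiction. □

### 3.3. An index strategy

Fix a test $(w_0,\dots,w_m)$ and a target wealth $M$. The *sweep* constructs a price vector as follows. Set $\nu(y)=0$ for $y>M$. Then, for the scales $y\in[a,M]$ in decreasing order, set
$$\nu(y)=\inf_{A\in\mathcal A(w_m+y),\ g_A(y)>0}I_A(y),\qquad I_A(y):=\frac{L_A(y)-\sum_{z>y}g_A(z)\nu(z)}{g_A(y)}. \tag{3.6}$$
The *index* $I_A(y)$ is the risk of $A$ per unit of progress at scale $y$, after a credit for its progress at larger scales.

At each stage the values assigned so far, extended by zero, form a price vector. To see this, assume it holds just before $y$ is treated. Then the numerators in (3.6) are nonnegative. Giving $\nu(y)$ any finite value between $0$ and the infimum preserves the constraints at $y$, hence also those below $y$, and does not affect those above $y$.

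In particular, if $R<\infty$, then no infimum in (3.6) is over an empty set, and the sweep ends with $|\nu|\le R$.

**Proposition 3.7.** *If $(w_0,\dots,w_n)$ is a $2^{-7}$-staircase, then $p^*(42w_n)\le2^{-n}$.*

*Proof.* Fix $M>42w_n$. For $1\le m\le n$, let $a_m,H^m,L^m_A$ belong to the test $(w_0,\dots,w_m)$. Let $y_m<2a_m$ be the least scale that is at least $a_m$.

Run the sweep for this test. If necessary, increase its finitely many entries on $[a_m,M]$ slightly, to allow for infima that are not attained. We obtain $\nu_m\ge0$ with $|\nu_m|\le1/108$ and, for each scale $y\in[a_m,M]$, an action $A=A_{m,y}\in\mathcal A(w_m+y)$ such that
$$g_A(y)>0,\qquad\sum_{z\ge y}g_A(z)\nu_m(z)\ge L_A^m(y). \tag{3.7}$$

Let $f_0\equiv1$. For $m\ge1$, define $f_m$ on $[42w_{m-1},\infty)$ by
$$f_m(42w_{m-1}+\xi)=2^{1-m}\Bigl(6\,\psi_{y_m}(\xi)+81\sum_z\nu_m(z)\psi_z(\xi)\Bigr),$$
and let $f_m=\infty$ elsewhere. If $\xi\le3y_m$, the first term in the parentheses is at least $1$. If $\xi\ge42a_m$, then $\xi>21y_m$ and that term is at most $1/4$. The second term is always at most $27|\nu_m|\le1/4$. Hence
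$$f_m(x)\ge2^{1-m}\ \text{ for }x\le42w_{m-1}+3y_m,\qquad f_m(x)\le2^{-m}\ \text{ for }x\ge42w_m. \tag{3.8}$$
Put $f=\min_{0\le m\le n}f_m$. Note that $f(x)=1$ for $x\le0$.

*The strategy.* At a wealth $x<M$ with $f(x)<1$, let $m\ge1$ be the least index with $f_m(x)=f(x)$, and let $\xi=x-42w_{m-1}$. Since $f_m(x)<f_{m-1}(x)\le2^{1-m}$, (3.8) gives $\xi>3y_m$. So there is a unique scale $y$ with $3y\le\xi<6y$, and it lies in $[a_m,M]$. Play $A=A_{m,y}$. This action is available, because $x\ge w_{m-1}+3y\ge w_m+y$.

*Superharmonicity.* We show that $\mathbf Ef(x+Y)\le f(x)$. Since $f\le f_m$ with equality at $x$, Lemma 2.3 and (3.7) give
$$\mathbf E\,[f(x)-f(x+Y);\ Y>-y]\ \ge\ 2^{1-m}\sum_{z\ge y}g_A(z)\nu_m(z)\ \ge\ 2^{1-m}L_A^m(y). \tag{3.9}$$
For a loss $s\ge y$, we claim that
$$f(x-s)\le2^{1-m}H^m(s). \tag{3.10}$$
Write $H^m(s)=2^{m-i}$, where $0\le i<m$. If $i=0$, the claim follows from $f\le1$. If $i\ge1$, then $s<w_m-w_{i-1}$. As $\xi\ge a_m$, this gives
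$$x-s>42w_{m-1}-(w_{m-1}-w_{i-1})\ge42w_{i-1}.$$
Hence $f(x-s)\le2^{1-i}$, which is (3.10).

It follows that $\mathbf E[f(x+Y);\,Y\le-y]\le2^{1-m}L^m_A(y)$. Together with (3.9), this gives $\mathbf Ef(x+Y)\le f(x)$.

*Conclusion.* The strategy uses finitely many actions. Each has a positive chance of a positive payoff, since $g_A(y)>0$. So the wealth almost surely leaves the set $\{x<M:f(x)<1\}$. Until then $f(X_t)$ is a nonnegative supermartingale.

Starting from $42w_n$, the probability of leaving at a point where $f=1$ is thus at most $f(42w_n)\le2^{-n}$. Otherwise the player reaches wealth at least $M$, and can switch to a nearly optimal strategy for $M$. Therefore $p^*(42w_n)\le2^{-n}+p^*(M)$. Let $M\to\infty$ and use (S). □

*Proof of Theorem 3.2:* Proposition 3.6 and Lemma 3.4 give finiteness and the first inequality. By Lemmas 3.4 and 3.5, for every $\epsilon>0$ there is a $2^{-7}$-staircase of height $n$ and length at most $8W_{n+7}+\epsilon$. Proposition 3.7 then gives $K(2^{-n})\le336\,W_{n+7}$.

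If $W_{n+7}<w/336$, it follows that $p^*(w)\le2^{-n}$. This proves the upper bound on $p^*$. If $W_n\ge29w$, then $w<K(2^{-n-6})$, so $p^*(w)>2^{-n-6}$. Taking the least such $n$ proves the lower bound. If there is no such $n$, then $P(29w)=0$. □

*Remark 3.8.* The recursion is stable under errors in the data. Suppose each action $A$ is replaced by an action $A'$ with $N_{A'}\le2^dN_A$ and $g_{A'}\ge2^{-d}g_A$. Since $L_A(y)$ is a nonnegative combination of values of $N_A$, every $R$ grows by a factor of at most $2^{2d}$. Lemma 3.5 gives $W'_n\le(2d+1)W_{n+2d}$. So, apart from a shift of $2d$ in the level, the cost in capital is only logarithmic in the error factor.

### 3.4. Simpler forms

The following three consequences are proved in Appendix A.

When gains are bounded, as for an insurer who collects premiums and pays arbitrary claims, the credit term in the index can be dropped. Define $\widetilde W_n$ as in (3.2), but with $R$ replaced by
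$$\widetilde R(w_0,\dots,w_n):=\sum_{y\ge a}\ \inf_{A\in\mathcal A(w_n+y),\ g_A(y)>0}\frac{L_A(y)}{g_A(y)}.$$

**Proposition 3.9.** *If all payoffs are at most $r$, then $W_n\le\widetilde W_n\le12W_{n+5}+2nr$.*

If a factor of two in the exponent of the risk can be tolerated, a single test with equal steps suffices.

**Proposition 3.10.** *In an unrestricted game, let $h_n:=\inf\{h>0:R(0,h,2h,\dots,nh)\le1\}$. Then $W_n\le nh_n\le W_{2n}$.*

For polynomial tails we obtain a controlled version of Veraverbeke's formula, up to constants.

**Proposition 3.11.** *Consider an unrestricted game with finitely many actions, each of finite positive mean, and let*
$$J(w):=\int_w^\infty\min_AN_A(s)\,ds.$$
*If $0<J(w)\le\Lambda J(2w)$ for some $\Lambda$ and all $w>0$, then $p^*(w)=\Theta(J(w))$ as $w\to\infty$, with constants depending on the game.*

Note that the minimum is inside the integral. When the tails of the actions cross, the player gets the benefit of the lightest tail at every level of wealth.

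## 4. An algorithm for determining nearly optimal strategies

We return to the integer games of [2]. The input is an unrestricted game with finitely many finitely supported actions, each of which can lose money and at least one of which has positive mean. The integer payoffs and rational probabilities are written in binary, as is a rational $\delta\in(0,1)$.

**Theorem 4.1.** *For such inputs, one can compute in polynomial time a positive integer*
$$w\le9408\,K(\delta/2^{14})+2$$
*and a description of a stationary strategy whose ruin probability from $w$ is at most $\delta$. The strategy uses a single action at all sufficiently large wealths. Its choice at wealth $x$ is computable in time polynomial in the input length and $\log x$.*

*Proof.* Let $\ell$ bound the absolute values of the payoffs, let $A_0$ have mean $\mu>0$, and let $y^*$ be the least scale exceeding $\ell^2/\mu$. Then $y^*>\ell$. For $y\ge y^*$ we have $g_{A_0}(y)>0$, and $L_A(y)=0$ for every action and every test. So the sweep assigns $\nu(y)=0$ at these scales, with $A_0$ as minimizer, and need only be carried out below $y^*$.

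Put $n=\lceil\log_2(1/\delta)\rceil$, $\eta=1/(42n)$ and $w_0=0$. Given $w_0,\dots,w_{m-1}$, say that $x>w_{m-1}$ *passes* if the sweep for $(w_0,\dots,w_{m-1},x)$ meets no empty infimum and ends with $|\nu|\le2^{-7}$. By convention, $w_{m-1}$ does not pass. The point $w_{m-1}+y^*$ always passes. The algorithm is as follows.

1. For $m=1,\dots,n$, use bisection on the multiples of $\eta$ in $[w_{m-1},w_{m-1}+y^*]$ to find a point $w_m$ that passes while $w_m-\eta$ does not.
2. Output $w=\lceil42w_n\rceil$ and the strategy from the proof of Proposition 3.7. Where $f=1$, play $A_0$.

The bisection keeps one endpoint that passes and one that does not, so it does not require passing to be monotone.

*Risk.* The proof of Proposition 3.7 used its hypothesis only to ensure that each sweep ends with $|\nu|\le2^{-7}$. Here the infima are attained, and $f$ and the strategy are the same for all large $M$. So the strategy, started at $w$, reaches every such $M$ before ruin with probability at least $1-2^{-n}$. Its ruin probability is therefore at most $2^{-n}\le\delta$. It plays $A_0$ at all wealths above $42w_n+6y^*$.

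*Capital.* Let $(v_0,\dots,v_n)$ be any $2^{-7}$-staircase. We show by induction that $w_m\le v_m+m\eta$. If this first fails at $m$, then $x=w_m-\eta$ satisfies $x-w_i\ge v_m-v_i>0$ for all $i<m$. By monotonicity, $R(w_0,\dots,w_{m-1},x)\le2^{-7}$. So $x$ passes, contrary to the choice of $w_m$.

By Lemmas 3.4 and 3.5 and Theorem 3.2,
$$42w_n\le336\,W_{n+7}+1\le9408\,K(2^{-n-13})+1.$$
Since $2^{-n}>\delta/2$, the bound on $w$ follows.

*Running time.* There are $O(n\log(y^*/\eta))$ sweeps, each over $O(\log(y^*/\eta))$ scales. The numbers $g_A(y)$ and $L_A(y)$ are rationals of polynomial size, computable directly from the input. At every stage of a sweep, the values $\nu(y)$ solve a nonsingular triangular linear system with such entries, so they also have polynomial size. Choosing an action at $x$ requires only evaluating $f_1(x),\dots,f_n(x)$ and looking up $A_{m,y}$. □

## 5. Discussion

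The slack in $\delta$ is what separates Theorem 4.1 from the exact problem. Suppose an algorithm met the same guarantee with $K(\delta)$ in place of $K(\delta/2^{14})$, and run it on a game with all payoffs doubled. Its output would be at most $2$ exactly when the original game has $p^*(1)\le\delta$. No algorithm is known for that question.

Our bounds concern small risks. They say nothing about the size of the survival probability when that probability is itself small, and the constants are too large for numerical use.

Two questions seem natural. The first is whether both constant factors in Theorem 4.1 can be replaced by $1+\epsilon$, with running time still polynomial in the input length and $\log(1/\delta)$. The second is whether the recursion extends to games with finitely many control states, that is, to one-counter Markov decision processes.

## Appendix A. Proofs of the simpler forms

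If $\kappa$ is a nonincreasing function on the scales that tends to $0$ at infinity, then exchanging the order of summation gives
$$\sum_{y\ge a}y\,\kappa(y)\le2\sum_{y\ge a}y\bigl(\kappa(y)-\kappa(2y)\bigr). \tag{A.1}$$

*Proof of Proposition 3.9:* Like $R$, the quantity $\widetilde R$ is nonincreasing in the differences $w_n-w_i$, so Lemma 3.4 holds for it as well. By (3.1), each entry of a price vector is at most the corresponding term of $\widetilde R$. Hence $R\le\widetilde R$ and $W_n\le\widetilde W_n$.

For the other direction, consider a test with $a\ge r$. Let $\iota(y)$ be the minimum of $1$ and the term of $\widetilde R$ at $y$. We claim that
$$\sum_{y\ge2a}\iota(y)\le16R. \tag{A.2}$$

Let $y\ge a$, and let $A\in\mathcal A(w_n+y)$ have $g_A(y)>0$. Put $\mu=\mathbf E[Y;Y>-y]$ and $\sigma=\mathbf E[Y^2;Y>-y]$. As $Y\le y$, we have $G_A(y,z)=\mu/z-\sigma/(2z^2)$ for $z\ge y$, and $\sigma<2y\mu$. By Fact 2.1 and (3.3),
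$$g_A(z)\le\frac\mu z\quad(z\ge y),\qquad\qquad g_A(z)\ge\frac{\mu}{2z}-L_A(y)\quad(z\ge2y).$$
It follows that $\iota(z)\le4zL_A(y)/\mu$ for $z\ge2y$. Indeed, either this bound exceeds $1$, or $g_A(z)\ge\mu/(4z)$ and we may use $A$ at scale $z$.

Define $\kappa(y)=\sup_{z\ge2y}\iota(z)/z$ and $\nu(y)=\frac y4(\kappa(y)-\kappa(2y))$ for all $y\ge a$. For $A$ and $y$ as above,
$$\sum_{z\ge y}g_A(z)\nu(z)\le\mu\,\kappa(y)/4\le L_A(y).$$
If $g_A(y)=0$, the constraint at $y$ follows from the one at the first larger scale where $g_A>0$, and is trivial if there is no such scale. So every finite truncation of $\nu$ is a price vector. By (A.1), $\sum_{y\ge a}y\kappa(y)\le8R$. Since $\iota(2y)\le2y\kappa(y)$, this proves (A.2).

By Lemma 3.5 there is a $2^{-5}$-staircase of height $n$ and length at most $6W_{n+5}+\epsilon$. Add $r$ to each of its steps. By monotonicity it remains a $2^{-5}$-staircase. At every step the left side of (A.2) is now at most $1/2$, so the cap at $1$ in the definition of $\iota$ has no effect on that sum. Doubling the staircase leaves exactly the scales $y\ge2a$, and can only decrease $L_A$ and enlarge the menus. The result has $\widetilde R\le1/2$ at every step and length at most $12W_{n+5}+2nr+2\epsilon$. □

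*Proof of Proposition 3.10:* The test $(0,h,\dots,mh)$ has $H(s)=2^{\min\{m,\lfloor s/h\rfloor\}}$. In an unrestricted game its value is therefore nondecreasing in $m$. So if $R(0,h,\dots,nh)\le1$, the sequence $(0,h,\dots,nh)$ is a $1$-staircase. This gives $W_n\le nh_n$.

Conversely, take a $1$-staircase of height $2n$ and put $h=w_{2n}/n$. Choose $m\in\{0,\dots,2n\}$ to minimize $w_m-mh$. The minimum is at most $-nh$, so $m\ge n$. Also $w_m-w_i\le(m-i)h$ for all $i<m$. By monotonicity,
$$R(0,h,\dots,nh)\le R(0,h,\dots,mh)\le R(w_0,\dots,w_m)\le1.$$
Thus $nh_n\le w_{2n}$, and Lemma 3.4 finishes the proof. □

*Proof of Proposition 3.11:* Let $V(a)$ be the supremum in Definition 3.1, taken over the scales $y\ge a$ with $N_A$ in place of $L_A$. It is nonincreasing in $a$. In a test of height $m$ we have $H\le2^m$, with equality for $s\ge w_m$. Hence
$$2^mV(w_m)\le R(w_0,\dots,w_m)\le2^mV(w_m-w_{m-1}). \tag{A.3}$$

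By dominated convergence, $y\,g_A(y)$ tends to the mean of $A$. So there are $c,C,a_0>0$ with $c/y\le g_A(y)\le C/y$ for all $A$ and all $y\ge a_0$. Let $N=\min_AN_A$ and $a\ge a_0$. Every feasible $\nu$ satisfies $\nu(y)\le yN(y)/c$. On the other hand, every finite truncation of $\nu(y)=y(N(y)-N(2y))/C$ is feasible. Using (A.1) and comparing sums with integrals, we get
$$\frac{J(2a)}{2C}\le V(a)\le\frac{2J(a/2)}{c}.$$
By the hypothesis on $J$, there is $C_1$ with $J(a)/C_1\le V(a)\le C_1J(a)$ for $a\ge a_0$.

If $p^*(w)\le2^{-n-6}$, then Proposition 3.6 and (A.3) give $V(29w)\le2^{-n}$. Hence $V(29w)\le2^7p^*(w)$ for large $w$, and so $p^*(w)=\Omega(J(w))$.

For the upper bound we may assume $\Lambda\ge2$. Put $\alpha=\log_2\Lambda$, so that $J(\theta w)\le\Lambda\theta^{-\alpha}J(w)$ for $0<\theta\le1$. Given a large $w$, let $n$ be the greatest integer with $2^nC_1\Lambda J(w)\le1$. Then $n=O(\log w)$. The steps
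$$a_m=a_0+2^{-(n-m)/\alpha}\,w\qquad(1\le m\le n)$$
satisfy $V(a_m)\le C_1\Lambda\,2^{n-m}J(w)\le2^{-m}$. By (A.3) they form a $1$-staircase, and its length is $O(w)$. Theorem 3.2 gives $p^*(C_2w)\le2^{7-n}=O(J(w))$ for a constant $C_2$. Using the hypothesis on $J$ once more, $p^*(w)=O(J(w))$. □
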